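# Memorizing at least cost: The optimal second descent over all fixed feature maps for a noisy linear teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model that is linear in $N_p$ fixed features can memorize $M<N_p$ noisy labels and still generalize. Its test error is known exactly for several architectures. Here, we determine how small this error can be for *any* architecture. We consider $N_f$ Gaussian inputs, a Gaussian linear teacher, and Gaussian label noise of variance $\sigma^2>0$, with $M$, $N_f$ and $N_p$ growing proportionally. We minimize over all data-independent feature maps and all training rules that fit the labels exactly. For $N_p\ge N_f$, the minimum test error is
$$s+\frac{e(e+\sigma^2)}{e+s},\qquad s=\frac{\sigma^2N_p}{N_p-M},$$
where $e+\sigma^2$ is the Bayes test error. For isotropic inputs, we also find the minimum when $N_p\le N_f$. For isotropic inputs and $\lim N_p/N_f>1$, we find the exact cost of lowering the bias, down to the bias of ridge-less linear regression. Explicit models attain each minimum. The lower bounds come from a cavity inequality that makes no Gaussian equivalence assumption on the features.

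## I. Introduction

Beyond the interpolation threshold, adding parameters often lowers the test error. Rocks and Mehta [1] analyzed this second descent in linear regression and in a two-layer network with a random hidden layer. They obtained the test error, bias and variance as functions of the number of inputs per data point, $\alpha_f=N_f/M$, and the number of fit parameters per data point, $\alpha_p=N_p/M$.

Keeping these ratios separate distinguishes the difficulty of the task from the size of the model. It also raises a question. At a given point $(\alpha_f,\alpha_p)$, how much of the error is forced by memorizing with $N_p$ parameters, and how much could be removed by a deeper network, gated units, hand-designed features or a better training rule? We answer this question for the noisy linear teacher used in most figures of Ref. [1].

### A. Relation to Previous Work

Exact test errors are available for linear regression [2, 3] and for random features [1, 4]. Other studies optimize one ingredient of the model. Oravkin and Rebeschini [5] found the best interpolating readout that is linear in the labels, for given features. Varma and Hassibi [6] optimized the convex potential that selects the interpolant. Wang and Bento [7] optimized the activation function of the random features model. These results do not exclude a better model with features of a different kind.

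Lower bounds that cover arbitrary features account for the label noise. Following Muthukumar et al. [8] and Mourtada [9], Holzmüller [10] showed that interpolating the noise adds at least $\sigma^2M/(N_p-M+1)$ to the test error. Ghosh and Belkin [11] treated approximate interpolation. These bounds do not include the cost of learning the signal. The Bayes error includes that cost but does not depend on $N_p$.

We show that the optimum is strictly larger than both bounds. To our knowledge, it had not been determined for an unknown, nonzero signal.

We borrow four ingredients. The mean of the leave-one-out distance in Eq. (S1) is the key step of Ref. [10]. The readout in Eq. (7) at $\mu=0$ is that of Ref. [5]. The optimal model for $N_p\le N_f$ is the one solved in Ref. [3]. The proof of its optimality begins with a standard dimension count [12].

### B. Overview of Approach

A cavity calculation removes one data point and treats its coupling to the rest of the system as Gaussian. This step is unavailable for arbitrary features. We instead use the cavity fields to build a test function $G$, and bound a predictor $\hat y$ through $\|\hat y\|^2\ge2\langle\hat y,G\rangle-\|G\|^2$.

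Exact fitting determines the overlap $\langle\hat y,G\rangle$. Removing two data points bounds $\|G\|^2$ in terms of two feature-dependent scalars. One of them cancels, and the other obeys a one-sided version of its usual self-consistency equation.

### C. Summary of Major Results

All results concern Gaussian inputs, a noisy Gaussian linear teacher, data-independent features and exact interpolation, in the proportional limit with $\alpha_p>1$.

- For $N_p\ge N_f$, we find the minimum test error. It depends on the input covariance and on $\alpha_f$ only through the Bayes error.
- For isotropic inputs and $N_p\le N_f$, no model improves on ridge-less regression with $N_p$ of the raw inputs.
- For isotropic inputs and $\alpha_p>\alpha_f$, we find the least test error and variance under a bias constraint, down to the bias of ridge-less linear regression. When $\alpha_f\le1$, this range includes zero bias.
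- According to the formulas of Ref. [1], the random features model needs $(1+e/\sigma^2)^2$ times the optimal width to approach the Bayes error, even with its best activation function.

### D. Organization of Paper

Sections II and III define the models and the error measures. Section IV states the results, Sec. V interprets them, and Sec. VI discusses their limits. All proofs are in the Supplemental Material.

## II. Theoretical Setup

### A. Data Distribution (Teacher Model)

Inputs and labels are generated by
$$x\sim\mathcal N(0,\Sigma/N_f),\qquad y=y^*(x)+\varepsilon,\qquad y^*(x)=\beta\cdot x,$$
where $\beta\sim\mathcal N(0,I_{N_f})$, $\varepsilon\sim\mathcal N(0,\sigma^2)$ and $x$ are independent, and $\sigma>0$. The matrix $\Sigma$ is positive definite, has bounded operator norm, and has trace $N_f$. The case $\Sigma=I$ is the linear teacher of Ref. [1] with unit signal variance.

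The training set $\mathcal D$ consists of $M$ independent points sharing the same $\beta$. Their inputs $x_a$ form the rows of $X$, and their labels form the vector $\mathbf y$. All limits are taken with $N_f/M\to\alpha_f\in(0,\infty)$ and $N_p/M\to\alpha_p\in(1,\infty)$.

### B. Model Architectures (Student Models)

An *interpolator of width $N_p$* is a predictor
$$\hat y(x)=z(x)\cdot\hat w,\qquad \hat y(x_a)=y_a\ \text{ for all }a,\text{ almost surely}.$$
The feature map $z:\mathbb R^{N_f}\to\mathbb R^{N_p}$ is any measurable function. It may depend on a random seed $W$ that is independent of the teacher and the data. The readout $\hat w$ is any measurable function of $(\mathcal D,W)$. Both may use knowledge of $\Sigma$ and $\sigma$.

This class contains both ridge-less models of Ref. [1] whenever they interpolate. It also contains interpolating networks of any depth with a trained last layer, and linearized networks with $N_p$ parameters.

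### C. Model Evaluation

The test error is $\mathcal E=\mathrm E(y-\hat y(x))^2$ at a new point, averaged over all randomness. Without constraints, it is minimized by the posterior mean
$$y_B(x)=x^TX^TA^{-1}\mathbf y,\qquad A=XX^T+\sigma^2I.$$
The posterior covariance of $\beta$ is $\Pi=\sigma^2(\sigma^2I+X^TX)^{-1}$.

We assume that $\mathrm{Tr}(\Sigma\Pi)/N_f$ converges in probability to a constant $e$, which is then positive. This holds whenever the spectrum of $\Sigma$ converges within a compact subset of $(0,\infty)$ [13]. For $\Sigma=I$, the Marchenko–Pastur law identifies $e$ as the positive root of
$$(1-e)(e+\sigma^2)=e/\alpha_f.\tag{1}$$

We use the abbreviations
$$k=e+\sigma^2,\quad \tau=\frac1{\alpha_p-1},\quad s=\sigma^2(1+\tau),\quad \kappa_*=\frac{ek}{e+s},\quad \delta=1-\frac1{\alpha_p}-\kappa_*.\tag{2}$$
Here $k$ is the Bayes test error and $s$ is the noise bound of Ref. [10].

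## III. Bias-Variance Decomposition

We adopt the classical definitions advocated in Ref. [1]. The mean predictor $\bar y=\mathrm E[\hat y\mid\beta,W]$ averages over the training inputs and the noise. Then
$$\mathrm{Bias}^2=\mathrm E(\bar y-y^*)^2,\qquad \mathrm{Var}=\mathrm E(\hat y-\bar y)^2,\qquad \mathcal E=\mathrm{Bias}^2+\mathrm{Var}+\sigma^2.$$

We also define $\kappa=1-\mathrm E[\hat y(x)y^*(x)]$. For isotropic inputs and readouts linear in the labels, this is the susceptibility $\kappa$ of Ref. [1]. Since $\kappa=\mathrm E[(y^*-\bar y)y^*]$, the Cauchy–Schwarz inequality gives, for every model,
$$\mathrm{Bias}^2\ge\kappa^2.\tag{3}$$

## IV. Results

### A. General Lower Bound

**Proposition 1.** *Fix $\mu\in[0,s/e]$. Every sequence of interpolators of width $N_p$ with bounded test error satisfies*
$$\mathcal E\ge s+\kappa_*+2\mu(\kappa_*-\kappa)-\mu^2\delta-o(1).\tag{4}$$

### B. Wide Models

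**Theorem 1.** *Let $N_p\ge N_f$. Every sequence of interpolators of width $N_p$ satisfies*
$$\liminf\mathcal E\ \ge\ \mathcal E_*:=s+\frac{e(e+\sigma^2)}{e+s},\tag{5}$$
*and there is a sequence with $\mathcal E\to\mathcal E_*$.*

An optimal model is as follows. Whiten the input, $\zeta=\sqrt{N_f}\,\Sigma^{-1/2}x$, and let $h_j$ be the normalized Hermite polynomial of degree $j$. As features, take the first $N_p$ entries of the list
$$h_1(\zeta_1),\dots,h_1(\zeta_{N_f}),\ h_2(\zeta_1),\dots,h_2(\zeta_{N_f}),\ \dots\tag{6}$$
Let $Z$ be their $M\times N_p$ training matrix, and let $w_B$ be the coefficients of $y_B$ in these features. The readout is
$$\hat w_\mu=Z^+\mathbf y+(1+\mu)(I-Z^+Z)w_B,\tag{7}$$
with $\mu=0$. Gradient flow on the training error reaches this solution when started from the ridge predictor $y_B$.

### C. Narrow Models

**Theorem 2.** *Let $\Sigma=I$ and $N_p\le N_f$. Every sequence of interpolators of width $N_p$ satisfies*
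$$\liminf\mathcal E\ \ge\ \Big(\sigma^2+1-\frac{\alpha_p}{\alpha_f}\Big)\frac{\alpha_p}{\alpha_p-1}+\frac{\alpha_p-1}{\alpha_f}.\tag{8}$$
*Ridge-less regression on the first $N_p$ inputs attains this value.*

For $\Sigma=I$, Eq. (1) gives $ek=\sigma^2+e(1-1/\alpha_f)$, so
$$\kappa_*=\frac{s(1-1/\alpha_p)+e(1-1/\alpha_f)}{s+e}.\tag{9}$$
Hence Eqs. (5) and (8) agree at $\alpha_p=\alpha_f$. Together they cover the whole region $\alpha_p>1$ of the phase diagram.

### D. The Cost of Lowering the Bias

By Eq. (9), $\delta>0$ when $\alpha_p>\alpha_f$. Let $b_0=\max(0,1-1/\alpha_f)$, so that $b_0^2$ is the squared bias of ridge-less linear regression [1].

**Theorem 3.** *Let $\Sigma=I$, $\alpha_p>\alpha_f$ and $b_0\le b\le\kappa_*$. Every sequence of interpolators of width $N_p$ with $\limsup\mathrm{Bias}^2\le b^2$ satisfies*
$$\liminf\mathcal E\ \ge\ \mathcal E_*+\frac{(\kappa_*-b)^2}{\delta}.\tag{10}$$
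*The model (6)–(7) with $\mu=(\kappa_*-b)/\delta$ attains this value and has $\mathrm{Bias}^2\to b^2$.*

Subtracting $b^2+\sigma^2$ gives the least variance under the same constraint. In particular, for $\alpha_f\le1$, the least variance of an asymptotically unbiased interpolator is
$$\frac{\sigma^2}{\alpha_p-1}+(e+\sigma^2)\,\frac{\alpha_f(\alpha_p-1)}{\alpha_p-\alpha_f}.$$

## V. Understanding the cost of memorization

### A. The costs of noise and of limited data do not add

For wide models, Eq. (5) gives $\max(s,k)<\mathcal E_*<s+e$. The excess over the Bayes error is
$$\mathcal E_*-k=\frac{\sigma^4\,\tau(1+\tau)}{k+\tau\sigma^2}.\tag{11}$$
The factor $\sigma^4$ arises because the Bayes predictor already fits part of the noise. Its training residuals have variance $\sigma^4/k$, and only these remain to be memorized.

### B. The random features model is wider than necessary

For the random features model with $\Sigma=I$, the cavity solution of Ref. [1] simplifies to (see Appendix)
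$$\mathcal E_{\rm RF}=\frac{\sigma^2+\kappa^2}{1-\alpha_f(1-\kappa)^2}+\tau(\sigma^2+\kappa),\qquad(1-\kappa)(\kappa+\Delta\varphi)=\frac{\kappa}{\alpha_f}.\tag{12}$$
Here $\Delta\varphi>0$ measures the nonlinearity of the activation function. We use Eq. (12) only for comparison. At $\sigma^2=0.1$, the noise level of Ref. [1], the formulas give:

| $\alpha_f$ | $\alpha_p$ | $\max(s,k)$ | Optimum | ReLU random features |
|---|---|---|---|---|
| 1/4 | 2 | 0.200 | 0.218 | 0.344 |
| 1/4 | 4 | 0.133 | 0.159 | 0.207 |
| 2 | 4 | 0.674 | 0.680 | 0.963 |
| 4 | 2 | 0.878 | 1.450 | 1.817 |

Tuning the activation does not close the gap at large width. By Eq. (1),
$$\mathcal E_{\rm RF}-k=\frac{(1+k\alpha_f)(\kappa-e)^2}{1-\alpha_f(1-\kappa)^2}+\tau(\sigma^2+\kappa)\ \ge\ \max\big(\sigma^2\tau,\ k\tau-\tau^2/4\big),$$
and the choice $\Delta\varphi=\sigma^2$ gives exactly $k\tau$.

To come within $\epsilon\to0$ of the Bayes error, the best activation therefore needs $\alpha_p\sim k/\epsilon$. By Eq. (11), the optimal model needs $\alpha_p\sim\sigma^4/(k\epsilon)$. The ratio is $(1+e/\sigma^2)^2$. It is about 45 at $\alpha_f=2$ and $\sigma^2=0.1$, and it diverges as $\sigma\to0$ for every $\alpha_f>1$.

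### C. Along the optimal curve, bias grows with width

In the random features model, Ref. [1] finds that bias and variance both fall with width. The optimal model behaves differently. For $\Sigma=I$ and $\alpha_p>\alpha_f$, Theorem 3 shows that the least squared bias compatible with the optimal test error is $\kappa_*^2$. This quantity *increases* with $\alpha_p$, toward $e^2$. The whole benefit of additional width comes from the variance.

### D. Narrow interpolators are worse than predicting zero

The right side of Eq. (8) equals $1+\sigma^2-2/\alpha_f+\tau(1+\sigma^2-1/\alpha_f)$. If $1<\alpha_p\le(1+\alpha_f)/2$, this exceeds $1+\sigma^2$, the error of the zero predictor. For isotropic inputs, no choice of fixed features makes memorization useful in this region.

## VI. Conclusions

For a noisy linear teacher with isotropic Gaussian inputs, we have found the lowest second descent that any fixed feature map can achieve. Outside of Gaussian-like features, the cavity equations need not hold as equalities. We showed that they survive as inequalities, and that these suffice to identify the optimum.

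Our results require exact interpolation and data-independent features, and they do not cover the nonlinear teachers of Ref. [1]. We have not determined the optimum for narrow models with anisotropic inputs, or the cost of lowering the bias below $b_0$ when $\alpha_f>1$. For the teachers covered here, an interpolating network that falls below our bounds must have left every data-independent function space of dimension $N_p$. The bounds thus give a quantitative benchmark for feature learning.

## Appendix: Test Error of the Random Features Model

In the Appendix of Ref. [1], set $\sigma_X=\sigma_W=\sigma_\beta=1$ and take the ridge-less limit with $\alpha_p>1$. Write $t=\chi\nu$ and $D=\alpha_f(1-\kappa)^2$. The susceptibilities obey $t=\alpha_f(1-\kappa)/\kappa$ and $t(\kappa+\Delta\varphi)=1$, so that $t(\kappa^2+\Delta\varphi)=1-D$. The linear system for the second moments reduces to
$$(\alpha_p-D)\langle\hat w^2\rangle=D+t^2(\kappa^2+\Delta\varphi)\mathcal E_{\rm RF},$$
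$$(1-D)\mathcal E_{\rm RF}=\sigma^2+\kappa^2+(\kappa^2+\Delta\varphi)\langle\hat w^2\rangle.$$
Eliminating $\langle\hat w^2\rangle$ gives Eq. (12).

# Supplemental Material

## S1. Cavity Derivations

### A. Notation Conventions

- $H$ is the $L^2$ space of the input distribution, with inner product $(f,h)$ and norm $|f|$. Bars also denote the Euclidean norm of a vector.
- For random elements of $H$, we write $\langle f,h\rangle=\mathrm E(f,h)$ and $\|f\|^2=\langle f,f\rangle$.
- We write $\ell_\gamma(x)=\gamma\cdot x$, and $\ell_i$ for the $i$th coordinate function. Thus $|\ell_\gamma|^2\le C|\gamma|^2/N_f$.
- The error of the Bayes predictor is $d=y^*-y_B$.
- The objects $\Pi_a$, $y_B^{(a)}$ and $d^{(a)}$ are computed without point $a$, and $\Pi_{12}$ without points 1 and 2.
- We condition on the seed and assume a finite test error. All remainders in Sec. S1 are uniform over feature maps and readouts.

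### B. Cavity Geometry

Let $F\subset H$ consist of the square-integrable functions in the span of the features, enlarged if necessary to dimension $N_p$. Then $\hat y\in F$ almost surely. We define point values through a fixed basis of $F$. Changing its representatives affects the training points only with probability zero.

Given $X$, the labels have a density. Interpolation therefore forces the evaluation map $F\to\mathbb R^M$ to be onto, almost surely.

Let $P$ be the orthogonal projector of $H$ onto the functions in $F$ that vanish at all training inputs. Define $P_a$ by dropping the constraint at $x_a$, and $P_{12}$ by dropping those at $x_1$ and $x_2$. Their ranks are $N_p-M$, $N_p-M+1$ and $N_p-M+2$.

Define the cavity field $\psi_a\in\operatorname{range}P_a$ by $(f,\psi_a)=(P_af)(x_a)$ for all $f\in H$. Put $g_a=|\psi_a|^2=\psi_a(x_a)>0$. Expanding in an orthonormal basis of $\operatorname{range}P_a$ gives
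$$\mathrm E_{x_a}g_a=N_p-M+1,\qquad \mathrm E_{x_a}[h(x_a)\psi_a]=P_ah\quad(h\in H).\tag{S1}$$
Since $\psi_a$ vanishes at the other training inputs and is orthogonal to $\operatorname{range}P$,
$$P\psi_a=0,\qquad f=Pf+\sum_af(x_a)\,\psi_a/g_a\quad(f\in F).\tag{S2}$$

Let $q$ be the reproducing kernel of $\operatorname{range}P_{12}$. Write $q_{ab}=q(x_a,x_b)$ and $\rho=q_{12}/\sqrt{q_{11}q_{22}}\in[-1,1]$. Then $\psi_1=q(x_1,\cdot)-(q_{12}/q_{22})\,q(x_2,\cdot)$, and symmetrically for $\psi_2$. Hence
$$(\psi_1,\psi_2)=-q_{12}(1-\rho^2).\tag{S3}$$
Because $\mathrm E_{x_2}q_{12}^2=q_{11}$, we also have
$$\mathrm Eq_{12}^2=N_p-M+2,\qquad \mathrm E|q_{12}|\rho^2\le\frac12\,\mathrm E\Big[\frac{q_{12}^2}{q_{11}}+\frac{q_{12}^2}{q_{22}}\Big]=1.\tag{S4}$$
These are the only facts about the features that the lower bounds need.

For a symmetric matrix $\Gamma=\Gamma(X)$ of bounded operator norm, define
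$$T(\Gamma)=\mathrm E\sum_{i,j}\Gamma_{ij}\,(P\ell_i,\ell_j).$$
The matrix with entries $(P\ell_i,\ell_j)$ has norm $O(1/M)$. Replacing $P$ by $P_1$ or $P_{12}$ therefore changes $T$ by $O(1/M)$. The same holds for a change of $\Gamma$ of bounded rank and norm. The two feature-dependent scalars are
$$L=T(\Pi)=\|Pd\|^2,\qquad L'=T(I-\Pi)=\|Py_B\|^2.$$

Given $X$, each of $y^*$, $y_B$ and $d$ is centered, with a covariance operator of norm $O(1/M)$. Since $P_1-P$ and $\Pi_1-\Pi$ have rank one,
$$\|(P_1-P)h\|^2=O(1/M)\ \ \text{for }h\in\{y^*,y_B,d\},\qquad\|y_B-y_B^{(1)}\|^2=O(1/M).\tag{S5}$$

### C. Teacher Statistics

Introduce the leave-one-out predictions, the leave-one-out residuals and the Bayes errors at the training points:
$$m_a=y_B^{(a)}(x_a),\qquad r_a=y_a-m_a,\qquad d_a=d(x_a).$$
Let $k_a=\sigma^2+x_a^T\Pi_ax_a=1/(A^{-1})_{aa}$. Given the other inputs, $k_a$ has mean $\sigma^2+\mathrm{Tr}(\Sigma\Pi_a)/N_f$ and variance $O(1/M)$. Since $\sigma^2\le k_a\le\sigma^2+|x_a|^2$, we have $k_a\to k$ in every $L^p$. Likewise $|x_a|^2\to1$.

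Gaussian conditioning gives $r_a=k_a(A^{-1}\mathbf y)_a$ and $X\Pi X^T=\sigma^2I-\sigma^4A^{-1}$. Writing $\mathrm E_X$ for expectation given $X$, we obtain
$$\mathrm E_Xr_1^2=k_1,\quad \mathrm E_Xm_1r_1=0,\quad \mathrm E_Xm_1^2=|x_1|^2+\sigma^2-k_1,\quad \mathrm E_Xd_1^2=\sigma^2-\frac{\sigma^4}{k_1},\tag{S6}$$
$$\mathrm E_X[m_1y_B]=\ell_{(I-\Pi_1)x_1},\quad \mathrm E_X[r_1y_B]=\ell_{\Pi_1x_1},\quad \mathrm E_X[d_1d]=\frac{\sigma^2}{k_1}\ell_{\Pi_1x_1}.\tag{S7}$$

The leading $2\times2$ block of $A^{-1}$ is the inverse of the matrix $\sigma^2I_2+(x_a^T\Pi_{12}x_b)_{a,b\le2}$. The determinant of this matrix is at least $\sigma^4$ and tends to $k^2$ in probability. Its off-diagonal entry $\pi=x_1^T\Pi_{12}x_2$ is $O(M^{-1/2})$ in every $L^p$. Using $\mathrm E_Xy_1r_2=0$, we find, up to errors $o(M^{-1/2})$ in $L^2$,
$$\mathrm E_Xr_1r_2\approx-\pi,\quad \mathrm E_Xm_1r_2\approx\pi,\quad \mathrm E_Xm_1m_2\approx x_1\cdot x_2-\pi,\quad \mathrm E_Xd_1d_2\approx\frac{\sigma^4}{k^2}\pi.\tag{S8}$$

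### D. Cavity Inequality

Arbitrary features may concentrate on atypical inputs, so we introduce a cutoff. Let $\theta_a$ be the indicator that $|k_a-k|$ and $\big||x_a|^2-1\big|$ are both at most $\epsilon_M$. We let $\epsilon_M\to0$ slowly enough that $\Pr(\theta_a=0)\to0$.

A *score* is a vector $\xi\in\mathbb R^M$ that is linear in $\beta$ and the noise given $X$, is permuted along with the training points, and has entries bounded in $L^4$. Define
$$V[\xi]=\frac1M\sum_a\theta_a\xi_a\psi_a.$$
By Eq. (S2), $PV[\xi]=0$. For a function $h$, we write $V[h]$ when the score is $\xi_a=h(x_a)$.

**Lemma 1.** *Let $\xi$ be a score, and let $\Gamma(X)$ be symmetric with bounded operator norm.*

*(a) Suppose that $\theta_1\mathrm E_X\xi_1^2\le\bar v+o(1)$, with a deterministic right side. Suppose also that $\mathrm E_X\xi_1\xi_2=x_1^T\Gamma x_2+o(M^{-1/2})$ in $L^2$, where $\Gamma$ does not depend on $x_1$ or $x_2$. Then*
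$$\|V[\xi]\|^2\le\bar v/\tau-T(\Gamma)+o(1).$$

*(b) Let $h\in\{y_B,d\}$. Suppose that $\mathrm E_X[\xi_1h]=t_1\ell_{\Gamma x_1}$, where $\Gamma$ does not depend on $x_1$, and $t_1$ is bounded and tends to a constant $t$ in probability. Then*
$$\langle h,V[\xi]\rangle=t\,T(\Gamma)+o(1).$$

*(c) Let $f\in F$ be random, with values $f(x_a)$ given by one fixed function of $(x_a,\varepsilon_a,\beta)$ and bounded in $L^2$. Then $f^{(1)}=(1-P_1)f$ does not depend on $(x_1,\varepsilon_1)$, and*
$$\langle f,V[\xi]\rangle=\mathrm E\,\xi_1\big[f(x_1)-f^{(1)}(x_1)\big]+o(1)(1+\|f\|).$$

*Proof.* (a) By symmetry and Eq. (S3),
$$\|V[\xi]\|^2=\frac1M\mathrm E[\theta_1\xi_1^2g_1]-\Big(1-\frac1M\Big)\mathrm E\big[\theta_1\theta_2\,\xi_1\xi_2\,q_{12}(1-\rho^2)\big].$$
By Eq. (S1), the first term is at most $\bar v/\tau+o(1)$.

Put $c_{12}=x_1^T\Gamma x_2$, which is $O(M^{-1/2})$ in $L^4$. Then $\theta_1\theta_2\mathrm E_X\xi_1\xi_2-c_{12}$ is $o(M^{-1/2})$ in $L^2$. Since $\mathrm Eq_{12}^2=O(M)$, we may replace $\theta_1\theta_2\xi_1\xi_2$ by $c_{12}$ at a cost $o(1)$.

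Two applications of Cauchy–Schwarz, together with Eq. (S4), remove the term containing $\rho^2$:
$$\mathrm E|q_{12}|\rho^2|c_{12}|\le\big(\mathrm E|q_{12}|\rho^2\big)^{1/2}\big(\mathrm Eq_{12}^2\big)^{1/4}\big(\mathrm Ec_{12}^4\big)^{1/4}=O(M^{-1/4}).$$
Finally, integrating over $x_1$ and $x_2$ gives
$$\mathrm E\,q_{12}c_{12}=\mathrm E\sum_{i,j}\Gamma_{ij}(P_{12}\ell_i,\ell_j)=T(\Gamma)+O(1/M).$$

(b) The left side equals $\mathrm E\,\theta_1t_1(\ell_{\Gamma x_1},\psi_1)$. We have $|(\ell_{\Gamma x_1},\psi_1)|\le C|x_1|\sqrt{g_1/M}$ and $\mathrm Eg_1=O(M)$. By Cauchy–Schwarz, replacing $\theta_1t_1$ by $t$ costs $o(1)$. By Eq. (S1), the remaining expectation is $\mathrm E\sum_{i,j}\Gamma_{ij}(P_1\ell_i,\ell_j)=T(\Gamma)+O(1/M)$.

(c) The function $f^{(1)}$ is the least-norm element of $F$ that takes the prescribed values at $x_2,\dots,x_M$. It therefore does not depend on point 1, and $\mathrm Ef^{(1)}(x_1)^2=\|f^{(1)}\|^2\le\|f\|^2$. Moreover, $(f,\psi_1)=f(x_1)-f^{(1)}(x_1)$. This expression involves only the prescribed values, so all $M$ terms of $\langle f,V[\xi]\rangle$ are equal. The cutoff is removed by Cauchy–Schwarz, since $(1-\theta_1)\xi_1\to0$ in $L^2$. ∎

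### E. Self-consistency Inequality

**Lemma 2.** $L\le\kappa_*+o(1)$.

*Proof.* Lemma 1 and Eqs. (S6)–(S8) give
$$\|V[d]\|^2\le\frac{\sigma^2e}{k\tau}-\frac{\sigma^4}{k^2}L+o(1),\qquad\langle d,V[d]\rangle=\frac{\sigma^2}{k}L+o(1).$$
Put $\omega=\tau\sigma^2/k$, so that $\kappa_*=e/(1+\omega)$. Since $\|d\|^2\to e$,
$$0\le\big\|(1-P)d-\tau V[d]\big\|^2\le(e-L)-2\omega L+\omega e-\omega^2L+o(1).$$
The right side equals $(1+\omega)^2(\kappa_*-L)+o(1)$. ∎

### F. Proof of Proposition 1

*Overlaps.* We write $\simeq$ for equality up to $o(1)(1+\|\hat y\|)$. Because $\hat y$ is a function of the data, $\langle\hat y,y_B\rangle=\langle\hat y,y^*\rangle=1-\kappa$.

The residual $r_1$ has mean zero given $X$ and the other labels. It is therefore uncorrelated with $\hat y^{(1)}(x_1)$, where $\hat y^{(1)}=(1-P_1)\hat y$. Lemma 1(c) gives $\langle\hat y,V[r]\rangle\simeq k$.

Next, $\mathrm E\,m_1y_1\to1-e$. By Eq. (S5),
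$$\mathrm E\,m_1\hat y^{(1)}(x_1)=\big\langle y_B^{(1)},(1-P_1)\hat y\big\rangle\simeq1-\kappa-\langle\hat y,Py_B\rangle.$$
Lemma 1(c) then gives $\langle\hat y,V[m]-Py_B\rangle\simeq\kappa-e$.

For constants $c,u,v$, define the test function
$$G=c\,y_B+u\big(V[m]-Py_B\big)+v\,V[r].$$
We have shown that
$$\langle\hat y,G\rangle\simeq c(1-\kappa)+u(\kappa-e)+vk.\tag{S9}$$

*Norm.* Let $\xi=um+vr$. Since $PV[\xi]=0$,
$$\|G\|^2=\|V[\xi]\|^2+2c\langle y_B,V[\xi]\rangle+\|(c-uP)y_B\|^2.$$
By Eq. (S8), Lemma 1(a) applies with $\Gamma=u^2(I-\Pi_{12})+(2uv-v^2)\Pi_{12}$. Lemma 1(b) applies to $m$ and $r$ by Eq. (S7). Up to $o(1)$, we obtain
$$\|V[\xi]\|^2\le\frac{u^2(1-e)+v^2k}{\tau}-u^2L'+(v^2-2uv)L,$$
$$\langle y_B,V[\xi]\rangle=uL'+vL,\qquad\|(c-uP)y_B\|^2=c^2(1-e)+(u^2-2cu)L'.$$
The terms in $L'$ cancel, leaving
$$\|G\|^2\le c^2(1-e)+\frac{u^2(1-e)+v^2k}{\tau}+v(v+2c-2u)L+o(1).\tag{S10}$$

*Choice of constants.* Set $t=\mu/(1+\tau)\in[0,\sigma^2/e]$ and take
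$$c=1+t,\qquad u=-\tau t,\qquad v=\tau(\sigma^2-te)/k.$$
Then $v\ge0$ and $u\le0$, so the coefficient of $L$ in Eq. (S10) is nonnegative. By Lemma 2, we may replace $L$ by $\kappa_*$. We expand in $t$, using $\kappa_*(e+s)=ek$ and $e+s+\tau e=(1+\tau)k$:
$$\langle\hat y,G\rangle\simeq1-\kappa+\tau\sigma^2+t\big[1-(1+\tau)\kappa\big],$$
$$\|G\|^2\le1+\tau\sigma^2-\kappa_*+\big[2t+(1+\tau)t^2\big]\big[1-(1+\tau)\kappa_*\big]+o(1).$$
Substituting these into
$$\mathcal E=\sigma^2+2\kappa-1+\|\hat y\|^2\ \ge\ \sigma^2+2\kappa-1+2\langle\hat y,G\rangle-\|G\|^2$$
gives Eq. (4) with remainder $o(1)(1+\|\hat y\|)$.

This inequality is uniform over seeds and affine in $(\mathcal E,\kappa)$, so we may average it over the seed. Since $\|\hat y\|\le1+\sqrt{\mathcal E}$, the averaged remainder vanishes when the test error is bounded. ∎

Taking $\mu=0$ proves the lower bound of Theorem 1, since only subsequences with bounded test error matter.

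For Theorem 3, take $\mu=(\kappa_*-b)/\delta$. Equation (9) gives $s\delta=e(\kappa_*-1+1/\alpha_f)$, so $b_0\le b\le\kappa_*$ implies $0\le\mu\le s/e$. Equation (3) gives $\kappa\le b+o(1)$. Equation (4) then yields Eq. (10).

### G. Proof of Theorem 2

By Eq. (S2), the labels fix $(1-P)\hat y$ and leave $P\hat y$ free. The test error equals $\|\hat y-y_B\|^2$ plus a constant. The best interpolant in $F$ is therefore
$$\mathcal K\mathbf y=\sum_ay_a\psi_a/g_a+Py_B.$$
Given $X$, the map $\mathcal K$ is linear and interpolates every vector of labels.

The projection of $\ell_\gamma$ onto $F$ is a linear function of $\gamma$ with rank at most $N_p$. Choose a subspace $S$ of dimension $N_f-N_p$ in its kernel. Write $\beta=\beta_S+\beta_\perp$ and $\eta=1-\alpha_p/\alpha_f$. The noise, $\beta_\perp$ and $\beta_S$ are independent and centered, so their contributions to $\|\mathcal K\mathbf y-y^*\|^2$ add.

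1. *The noise.* By Eqs. (S1)–(S2) and Jensen's inequality, it contributes at least $\sigma^2M\,\mathrm Eg_1^{-1}\ge\sigma^2M/(N_p-M+1)$.

2. *The component $\beta_\perp$.* The subspace $S^\perp\cap\ker X$ has dimension at least $N_p-M$ and does not affect the labels. This component therefore contributes at least $(N_p-M)/N_f$.

3. *The component $\beta_S$.* Let $f=\mathcal KX\beta_S\in F$. Since $\ell_{\beta_S}\perp F$, the contribution is $\eta+\|f\|^2+o(1)$.

To bound $\|f\|^2$, apply Lemma 1 to the score $\xi_a=\beta_S\cdot x_a$. Its proof is unchanged if $\theta_a$ now indicates that $\mathrm E_X\xi_a^2\le\eta+\epsilon_M$. Here $\Gamma$ is the projector onto $S$, so $T(\Gamma)=0$. Also, $\mathrm E\,\xi_1f^{(1)}(x_1)=\langle\ell_{\beta_S},f^{(1)}\rangle=0$. Hence
$$\|f\|^2\ge2\tau\langle f,V[\xi]\rangle-\tau^2\|V[\xi]\|^2\ge\tau\eta-o(1)(1+\|f\|),$$
which implies $\|f\|^2\ge\tau\eta-o(1)$. Adding the three contributions and the test noise $\sigma^2$ proves Eq. (8).

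For regression on the first $N_p$ inputs, the omitted inputs act as independent noise with mean variance $1-N_p/N_f$. The variable $g_1$ is chi-squared with $N_p-M+1$ degrees of freedom, so $M\,\mathrm Eg_1^{-1}\to\tau$. The unsampled directions among the retained inputs contribute exactly $(N_p-M)/N_f$. All three bounds are therefore attained in the limit. ∎

## S2. Attaining the Bounds for Wide Models

Let $F$ be spanned by the orthonormal features (6). Their degree is bounded by a constant $n$, and $F$ contains all linear functions. A nonzero polynomial vanishes only on a null set, so $Z$ has full row rank almost surely.

We use two standard facts about a polynomial $Q$ of bounded degree in standard Gaussian variables:

- Hypercontractivity [14]: $\|Q\|_{L^p}\le C_p\|Q\|_{L^2}$ for every $p<\infty$.
- The Carbery–Wright inequality [15]: if $Q\ne0$ has degree at most $n$, then $\Pr(|Q|\le\epsilon\|Q\|_{L^2})\le Cn\,\epsilon^{1/n}$.

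### A. Concentration of the Cavity Fields

**Lemma 3.** *For these features, $g_1/M\to1/\tau$ in every $L^p$, and $M/g_1$ is bounded in $L^2$ for large $M$. In particular, $M\,\mathrm Eg_1^{-1}\to\tau$.*

*Proof.* Condition on the other inputs. Then $g_1=z^TRz$, where $z=z(x_1)$ and $R$ is a fixed projector of rank $N_p-M+1$.

The vector $z$ consists of $N_f$ independent, centered, isotropic blocks, one for each $\zeta_i$. The blocks have size at most $n$ and bounded moments. The diagonal blocks of $R$ give a sum of independent terms with variance $O(N_f)$. The off-diagonal blocks give a centered term with variance at most $2\,\mathrm{Tr}R^2$. Hence $\mathrm{Var}(g_1)=O(M)$. Hypercontractivity gives the first claim. It also shows that $\Pr(g_1<M/(2\tau))$ decays faster than any power of $M$.

For the lower tail, choose unit vectors $v_1,\dots,v_{10n}$ in the range of $R$, and distinct blocks $i_1,\dots,i_{10n}$, one after another. We require $v_l$ to vanish on blocks $i_1,\dots,i_{l-1}$, and we let $i_l$ be a block on which $v_l$ has norm at least $N_f^{-1/2}$. This is possible once the rank of $R$ exceeds $10n^2$.

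As a polynomial in $\zeta_{i_l}$ alone, $v_l\cdot z$ has $L^2$ norm at least $N_f^{-1/2}$. The later forms $v_{l'}\cdot z$, with $l'>l$, do not involve $\zeta_{i_l}$. We integrate over $\zeta_{i_1},\zeta_{i_2},\dots$ in this order, applying the Carbery–Wright inequality each time:
$$\Pr(g_1\le\epsilon^2)\le\Pr\big(|v_l\cdot z|\le\epsilon\text{ for all }l\big)\le C\big(\epsilon\sqrt{N_f}\big)^{10}.$$
Thus $\mathrm Eg_1^{-4}=O(M^5)$. Applying Cauchy–Schwarz on the event $g_1<M/(2\tau)$ shows that $\mathrm E(M/g_1)^2$ is bounded. ∎

### B. Test Error

The readout (7) gives the predictor $\hat y_\mu=\sum_ay_a\psi_a/g_a+(1+\mu)Py_B$. Since $y^*\in F$, Eq. (S2) yields
$$\hat y_\mu-y^*=\sum_a\varepsilon_a\psi_a/g_a-Pd+\mu Py_B.\tag{S11}$$
The three terms are orthogonal, because $P\psi_a=0$ and $\mathrm E[d\mid\mathcal D]=0$. By Lemma 3,
$$\mathcal E=s+L+\mu^2L'+o(1).\tag{S12}$$
At $\mu=0$, Lemma 2 gives $\mathcal E\le s+\kappa_*+o(1)$. This completes the proof of Theorem 1. ∎

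### C. Bias

Now let $\Sigma=I$ and $h\in\{y^*,d\}$. By Eq. (S2),
$$(1-P)h-\tau V[h]=\sum_ah(x_a)\Big(1-\frac{\tau\theta_ag_a}{M}\Big)\frac{\psi_a}{g_a}.$$
Given $X$, the vector with entries $h(x_a)$ is centered, with covariance at most $\|X\|_{\rm op}^2I$. The norm $\|X\|_{\rm op}$ has bounded moments of all orders. Lemma 3 and Hölder's inequality give
$$\big\|(1-P)h-\tau V[h]\big\|^2\le\mathrm E\Big[\|X\|_{\rm op}^2\,\frac M{g_1}\Big(1-\frac{\tau\theta_1g_1}{M}\Big)^2\Big]\to0.\tag{S13}$$

By symmetry, $\mathrm E[V[h]\mid\beta]=\mathrm E[\theta_1h(x_1)\psi_1\mid\beta]$. We first average over $(x_1,\varepsilon_1)$. By Eq. (S1), the result is $P_1$ applied to the function $x_1\mapsto\theta_1\mathrm E_{\varepsilon_1}h(x_1)$.

For $h=y^*$, this function is within $o(1)$ of $y^*$. For $h=d$, it equals $\theta_1(\sigma^2/k_1)d^{(1)}(x_1)$, which is within $o(1)$ of $(\sigma^2/k)d$. Here and below, errors between functions are measured in $\|\cdot\|$. Using Eq. (S5),
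$$\mathrm E[V[y^*]\mid\beta]=\mathrm E[Py^*\mid\beta]+o(1),\qquad\mathrm E[V[d]\mid\beta]=\frac{\sigma^2}{k}\,\mathrm E[Pd\mid\beta]+o(1).$$

Rotation invariance makes $\mathrm E\Pi$ a multiple of the identity, so $\mathrm E[d\mid\beta]=e\,y^*+o(1)$. Taking conditional expectations of the function in Eq. (S13), we obtain
$$\mathrm E[Py^*\mid\beta]=\frac{y^*}{1+\tau}+o(1),\qquad\mathrm E[Pd\mid\beta]=\kappa_*\,y^*+o(1).$$
Subtracting gives $\mathrm E[Py_B\mid\beta]=\delta\,y^*+o(1)$.

It follows that $L=\langle y^*,Pd\rangle\to\kappa_*$ and $L'=\langle y^*,Py_B\rangle\to\delta$. Equations (S11) and (S12) now give
$$\mathrm{Bias}^2\to(\kappa_*-\mu\delta)^2,\qquad\mathcal E\to\mathcal E_*+\mu^2\delta.$$
Choosing $\mu=(\kappa_*-b)/\delta$ completes the proof of Theorem 3. ∎
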